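# THE COST OF SPARSE BANDLIMITED EXTRAPOLATION: A QUASI-POLYNOMIAL ALGORITHM AND A NEARLY MATCHING CONDITIONAL LOWER BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the time needed to compute a maximally sparse length-$n$ signal consistent with ideal lowpass data. The cutoff is a fixed rational multiple of $\pi$, the amplitudes are bounded, and the squared residual may exceed its tolerance by $1/n$. We give a trellis algorithm that solves this problem at every noise level in time $2^{O(\log^3 n)}$. We then show that, under the Exponential Time Hypothesis, no deterministic algorithm solves it in time $2^{o(\log^3 n/(\log\log n)^6)}$. Under that hypothesis, the problem is therefore neither NP-hard nor solvable in polynomial time, and the exponent 3 is sharp.

## 1. INTRODUCTION

Regard $\mathbf x\in\mathbb R^n$ as a sequence vanishing outside $\{1,\dots,n\}$, and let $\|\mathbf x\|_0$ count its non-zero components. Let $h[k]=\sin(\omega k)/(\pi k)$, $h[0]=\omega/\pi$, be the ideal lowpass filter. Its cutoff $\omega\in(0,\pi)$ is a fixed rational multiple of $\pi$, for example $0.5\pi$. For data $\mathbf y\in[-5,5]^n$, put

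$$\mathcal S(\epsilon)=\{\mathbf x\in[-5,5]^n:\ \|\mathbf h*\mathbf x-\mathbf y\|^2\le\epsilon\},$$

with the norm of $\ell^2(\mathbb Z)$. We consider the *sparse bandlimited extrapolation problem:*

$$\text{find }\mathbf x\in\mathcal S(\epsilon+1/n)\text{ with }\ \|\mathbf x\|_0\le\min_{\mathbf z\in\mathcal S(\epsilon)}\|\mathbf z\|_0 .\tag{1}$$

The inputs are rationals of $O(\log n)$ bits each, and $\mathcal S(\epsilon)$ is assumed non-empty.

Harikumar, Couvreur and Bresler [1] searched such a set, for an FIR lowpass filter, with a heuristic, since subset selection is NP-hard in general [2]. They also showed that backward elimination is optimal when the noise is small enough [1, 3]. The explicit noise threshold in [4] is proportional to the smallest singular value, which for our filter is exponentially small in $n$ [5]. We ask whether any polynomial-time algorithm can dispense with the small-noise assumption in this application.

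The hardness results for general subset selection [2, 6, 7] do not decide this. They encode the hard instance in the matrix, whereas in (1) the filter is fixed. The lower bounds for super-resolution in [8, 9, 10] concern information rather than computation. The efficient methods of [10, 11] estimate separated spikes, and that of [12] approximates the residual within a constant factor. Dynamic programming gives an approximation scheme for well-conditioned banded Gram matrices [13], but the kernel $h$ decays too slowly for that result to apply.

We show that Problem (1) is solvable in time $2^{O(\log^3n)}$ (Theorem 1). Our main result, Theorem 2, is that this exponent is optimal up to a factor $(\log\log n)^6$. It assumes the Exponential Time Hypothesis (ETH), which implies that 3-SAT on $N$ variables has no deterministic $2^{o(N)}$-time algorithm [14]. We know of no earlier superpolynomial lower bound for (1).

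Several ingredients are borrowed. The algorithm combines Viterbi sequence estimation [15] with approximation by exponential sums [16]. The lower bound uses multipole expansions [17] and the representation of one spin by a ferromagnetic chain [18]. Its stacking of logarithmically many scales resembles the hyperbolic grid embeddings of [19].

## 2. THE TRELLIS ALGORITHM

Apply the trapezoidal rule with step $1/\ln n$ to $1/k=\int e^u\exp(-ke^u)\,du$, keeping the nodes with $n^{-6}\le e^u\le7\ln n$. The Fourier transform of the integrand has modulus $|\Gamma(1+\mathrm i\xi)|/k=O(e^{-|\xi|})$. By Poisson summation the quadrature error is $O(n^{-6})$, and so are the discarded tails. Hence

$$\frac1k=\sum_{l=1}^{L}w_l\lambda_l^k+O(n^{-6}),\qquad k\ge1,\tag{2}$$

where $L=O(\log^2n)$, $0<\lambda_l<1$, $w_l>0$ and $\sum w_l=O(\log n)$. Define

$$z_l(1)=0,\qquad z_l(i+1)=\lambda_le^{\mathrm i\omega}\,(z_l(i)+x_i).\tag{3}$$

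Convolution with $\mathbf h$ is an orthogonal projection. So for $\mathbf x\in[-5,5]^n$, the squared residual equals

$$\|\mathbf y\|^2+\sum_{i=1}^n x_i\Big(h[0]x_i+\frac2\pi\,\mathrm{Im}\sum_lw_lz_l(i)-2(\mathbf h*\mathbf y)_i\Big)\tag{4}$$

up to $O(n^{-4})$.

**Trellis Algorithm**

1. Restrict each $x_i$ to the multiples of $n^{-3}$ in $[-5,5]$. After each update (3), round the real and imaginary parts of $z_l$ to multiples of $n^{-6}$.
2. Take as the state at time $i$ the rounded vector $(z_l(i))_l$ and the number of non-zeros used so far.
3. By dynamic programming, minimize the cost (4) for each number $r$ of non-zeros.
4. Return a minimizer for the least $r$ whose cost is at most $\epsilon+1/(2n)$.

**Theorem 1** *The Trellis Algorithm solves Problem (1), for all sufficiently large $n$, in time $2^{O(\log^3n)}$.*

*Proof.* Rounding $\mathbf x$ toward zero does not enlarge its support, and changes the squared residual by $O(n^{-2})$. Since $\lambda_l<1$, the accumulated error in each $z_l$ is $O(n^{-5})$, which changes (4) by $O(n^{-3})$. It suffices to compute all constants to $O(\log n)$ bits. The total error is $o(1/n)$, so Step 4 solves (1). Finally $|z_l|=O(n)$, so there are $n^{O(L)}$ states. ∎

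Thus Problem (1) is not NP-hard unless all of NP is solvable in quasi-polynomial time.

## 3. THE LOWER BOUND

The trellis state has about $\log n$ scales, $\log n$ numbers per scale, and $\log n$ bits per number. We construct instances that make use of all three factors.

### 3.1. Reduction from Spin Systems

A *spin system of order $q\in\{1,3\}$* has distinct positions $T_i$, charges $\mu_i,\nu_i$ and biases $\eta_i$, all rational. Its energy is

$$E(\mathbf s)=\sum_{i<j}\frac{\nu_i\mu_j-\mu_i\nu_j}{(T_i-T_j)^q}\,s_is_j+\sum_i\eta_is_i,\qquad s_i=\pm1 .$$

The coefficient of $s_is_j$ is their *coupling*. A group of equal spins is *aligned*. The system has *size $S$* if the positions are integers, and the number of spins and all $|T_i|,|\mu_i|,|\nu_i|,|\eta_i|$ are at most $S$. We take $S$ to be a large integer.

**Proposition 1** *For a system of order 3 and size $S$, $\min E$ can be computed to within $1/S$ in time polynomial in $S$ and the input length, using $S^{O(1)}$ calls to an algorithm for (1) with $S\le n\le S^{O(1)}$.*

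*Proof.* We make three reductions, and in each $S$ denotes the current size. The first two shift $\min E$ by a known constant plus $O(S^{-2})$. After each of them we dilate the positions to integers and multiply the $\nu$-charges by the same factor. This preserves an energy of order 1, and gives a new size that we may take between $S^2$ and $S^{O(1)}$.

*(a) From order 3 to order 1.* Perturb the charges by at most $S^{-5}$ so that $|\mu_i|,|\nu_i|\ge S^{-5}$. Let $\rho_i=\pm S^{-20}$ have the sign of $\mu_i\nu_i$. Replace spin $i$ by four spins at $T_i+k\rho_i$, $k=0,\dots,3$, with $\mu$- and $\nu$-charges

$$\frac{\mu_i}{2\rho_i}(-1,0,1,0),\qquad\frac{\nu_i}{4\rho_i}(0,1,0,-1).$$

One of them carries the bias.

Put $\kappa=\mu_i\nu_i/(8\rho_i^3)\ge S^{50}/8$. Within the group, consecutive spins have coupling $-\kappa$, the two end spins have coupling $\kappa/3$, and the other couplings vanish. Misalignment therefore costs at least $4\kappa/3$. The biases and the couplings between groups total $O(S^{44})$, so every group is aligned at a minimum.

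An aligned group acts as a pair of difference quotients. Since $\partial_T\partial_{T'}(T-T')^{-1}=-2(T-T')^{-3}$, two groups have the original coupling up to $O(S^{-18})$.

*(b) Making every $\mu_i$ equal to 1.* By changing signs of spins and perturbing again, assume $\mu_i=m_iS^{-5}$ with integers $1\le m_i\le S^6$. Replace spin $i$ by spins at $T_i+kS^{-40}$, $0\le k<m_i$, with

$$\mu=1,\qquad\nu=S^{-5}\nu_i/m_i-kS^{-25}.$$

Again one of them carries the bias. Couplings within a group equal $-S^{15}$, and all other terms total $O(S^{10})$. So the groups are aligned at a minimum. They then reproduce the original couplings with total error $O(S^{-5})$.

*(c) From unit charges to Problem (1).* Put $s_i=2u_i-1$ and $g_i=2\nu_i$. Up to a constant, the energy becomes

$$E'(\mathbf u)=\sum_{i\ne j}\frac{g_i-g_j}{T_i-T_j}u_iu_j+\sum_i\eta_i'u_i,\qquad|\eta'_i|=O(S^2).$$

Fix a positive integer $q_0$ with $q_0\omega\in2\pi\mathbb Z$. Set $D=S^{10}$, $n=S^{33}$ and

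$$t_i=q_0D^2(T_i+S+1),\qquad f_i=t_i+d_i,$$

where $d_i\equiv1\pmod{q_0}$ is within $q_0$ of $D/(3S-g_i)$. Call the $t_i$ and $f_i$ *spikes*. They are at least $D/(6S)$ apart.

Let $\mathbf a_k=\sqrt{\pi/\omega}\,h[\cdot-k]$ and $\beta=(\sin\omega)/\omega<1$. The $\mathbf a_k$ are unit vectors, and distinct ones have inner product at most $\beta$ in modulus. Each of the families $\{\mathbf a_{t_i}\}$ and $\{\mathbf a_{f_i}\}$ is orthonormal, and $\langle\mathbf a_{t_i},\mathbf a_{f_k}\rangle=\beta/(f_k-t_i)$. Projecting out the second family leaves the first with Gram matrix

$$Q_{ij}=\delta_{ij}-\sum_k\frac{\beta^2}{(f_k-t_i)(f_k-t_j)} .$$

Let $\gamma_i=\sum_k(f_k-t_i)^{-1}=(3S-g_i)/D+O(S^2/D^2)$ and $\theta=\beta^2/(q_0D^3)$. For $i\ne j$, partial fractions give

$$Q_{ij}=-\beta^2\frac{\gamma_i-\gamma_j}{t_i-t_j}=\theta\Big(\frac{g_i-g_j}{T_i-T_j}+O(S^{-8})\Big).\tag{5}$$

Define the data by $y_{f_i}=2$ and $y_{t_i}=\sqrt{(1+\theta\eta_i')/Q_{ii}}=1+O(S^{-18})$, with zeros elsewhere. Consider

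$$\Phi(\mathbf x)=\Big\|\sum_k(y_k-x_k)\mathbf a_k\Big\|^2+\|\mathbf x\|_0 .$$

Up to a known constant, $\Phi(\mathbf x)=(\pi/\omega)\|\mathbf h*\mathbf x-\mathbf y\|^2+\|\mathbf x\|_0$. If there are $n_s$ spins, then $\Phi(\mathbf y)=2n_s$.

*Claim. If $\Phi(\mathbf x)\le2n_s$, then the support of $\mathbf x$ consists of spikes and contains every $f_i$.*

Let $\Delta=S^8/100$. We first show that if at most $4S$ indices $k_j$ lie at distance at least $\Delta$ from $k$, then

$$\text{the projection of }\mathbf a_k\text{ on }\operatorname{span}\{\mathbf a_{k_j}\}\text{ has norm }O(S^{-3}).\tag{6}$$

We use a classical construction of biorthogonal functions. Take $k=0$, and identify $\mathbf a_p$ with $e^{-\mathrm ip\vartheta}$ in $L^2([-\omega,\omega],d\vartheta/2\omega)$. Put $\tau=\sum_j\pi/(2|k_j|)=O(S^{-7})$. Convolve the indicator of $[-\omega+\tau,\omega-\tau]$ with all the measures $\frac12(\delta_{\pi/(2k_j)}+\delta_{-\pi/(2k_j)})$. The result is supported in the band and is orthogonal to every $\mathbf a_{k_j}$. It takes values in $[0,1]$ and equals 1 for $|\vartheta|<\omega-2\tau$. It is thus within $O(\sqrt\tau)$ of $\mathbf a_0$, which proves (6).

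Since $\|\mathbf x\|_0\le2S$, for each spike $p$ there is an integer $1\le k\le2S+1$ such that no support point of $\mathbf x$ has distance from $p$ in $(k\Delta,(k+1)\Delta]$. Call $[p-k\Delta,p+k\Delta]$ the *cell* of $p$. Each cell is at least $\Delta$ away from the other cells and from all support points outside it.

Consider the cells that contain either no support point of $\mathbf x$, or a single one $p'\ne p$. For each, let $\mathbf v_p$ be the component of $\mathbf a_p$ orthogonal to all other $\mathbf a_k$ with $k\in\operatorname{supp}\mathbf x\cup\operatorname{supp}\mathbf y$. By (6), $\mathbf v_p$ is within $O(S^{-3})$ of $\mathbf a_p$ in the first case, and of $\mathbf a_p-\langle\mathbf a_p,\mathbf a_{p'}\rangle\mathbf a_{p'}$ in the second. Distinct $\mathbf v_p$ therefore have inner products $O(S^{-3})$.

The residual $\mathbf r=\sum_k(y_k-x_k)\mathbf a_k$ satisfies $\langle\mathbf r,\mathbf v_p\rangle=y_p\|\mathbf v_p\|^2$. With $\mathbf v=\sum y_p\mathbf v_p$, we obtain

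$$\|\mathbf r\|^2\ge2\langle\mathbf r,\mathbf v\rangle-\|\mathbf v\|^2\ge\sum y_p^2\|\mathbf v_p\|^2-O(1/S).$$

So, with total error $o(1)$, the cells contribute to $\Phi$ as follows.

| Support points in the cell of $p$ | Contribution at least |
|---|---|
| none | $y_p^2$ |
| $p$ only | $1$ |
| one point other than $p$ | $1+(1-\beta^2)y_p^2$ |
| two or more | $2$ |

Each support point outside the cells contributes 1. Any violation of the Claim thus gives $\Phi\ge2n_s+1-\beta^2-o(1)$. This proves the Claim.

Now fix a support allowed by the Claim, and put $u_i=1$ if it omits $t_i$ and $u_i=0$ otherwise. Minimizing over the amplitudes at the $f_i$ leaves $\|\mathbf r\|^2=\mathbf e^T\mathbf Q\mathbf e$, where $e_i=y_{t_i}-x_{t_i}$. Here $e_i=y_{t_i}$ if $u_i=1$, and $e_i$ is free otherwise.

The matrix $\mathbf Q$ is $\mathbf I+o(1)$ in norm, with off-diagonal entries $O(\theta S)$. Optimizing the free $e_i$, instead of setting them to zero, therefore gains only $O(\theta^2S^5)$. The optimal amplitudes on the support are within $o(1)$ of those of $\mathbf y$, so they lie in $[-5,5]$. By (5) and the choice of $y_{t_i}$,

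$$\min_{[-5,5]^n}\Phi=2n_s+\theta\big(\min E'+O(S^{-6})\big).\tag{7}$$

Finally, round $\mathbf y$ to multiples of $n^{-3}$, which changes $\Phi$ by $O(n^{-2})$. Call the algorithm for (1) with $\epsilon=k/n$, $0\le k\le n^2$. Discard runs that exceed its time bound or return a vector outside $[-5,5]^n$. One call returns a vector at least as sparse as a minimizer of $\Phi$, with squared residual larger by at most $2/n$. Evaluating $\Phi$ on the outputs thus gives its minimum to within $O(1/n)=O(\theta S^{-3})$, and (7) completes the proof. ∎

### 3.2. Multipoles

From now on $b$ is a power of two tending to infinity, and $C\ge40$ is a large integer constant. Set

$$H=b^C,\qquad M=C^2b\log_2b,\qquad\Theta=H^M,\qquad K=4b .$$

We write $Z$ for any bound $H^{O(b)}$ and $\Xi$ for any bound $b^{O(M)}$, with implied constants independent of $C$. Their values may change from line to line, and every $Z$ is also a $\Xi$. We have $Z=2^{O(M/C)}$ and $\Xi=\Theta^{O(1/C)}$. Only finitely many such bounds occur, so we can fix $C$ such that all of them satisfy

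$$Z\le2^{M/2},\qquad\Xi\le\Theta^{1/2}.\tag{8}$$

We view charges $\alpha_k$ at points $T_k$ as the functional $\alpha(f)=\sum\alpha_kf(T_k)$. The *field* $F_\alpha(t)$ of a functional $\alpha$ is its value on $T\mapsto(T-t)^{-3}$. Two aligned groups with charges $(\mu,\nu)$ and $(\mu',\nu')$ have total coupling

$$\mu'(F_\nu)-\nu'(F_\mu)=\mu'(F_\nu)+\mu(F_{\nu'}).\tag{9}$$

A *multipole* is a linear combination of the Taylor coefficients, of orders at most $b^2$, at one point.

Let $\mathcal P$ denote the polynomials of degree at most $b^2$, and $\|\cdot\|_I$ the maximum norm on an interval $I$. Markov's inequality [20] states that $\|p'\|_I\le(2b^4/|I|)\|p\|_I$ for $p\in\mathcal P$. In particular, the $k$th Taylor coefficient at a point of $I$ has norm at most $(2b^4/|I|)^k$ as a functional on $(\mathcal P,\|\cdot\|_I)$.

**Lemma 1** *Let $I$ be the convex hull of at least $b^{10}$ equally spaced points.*

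1. *Every linear functional $\alpha$ on $(\mathcal P,\|\cdot\|_I)$ is represented by charges $\tilde\alpha$ at these points that depend linearly on $\alpha$ and satisfy $\|\tilde\alpha\|_2\le6\|\alpha\|/b^3$.*
2. *Suppose charges $\tilde\alpha$ at these points agree on $\mathcal P$ with a multipole $\alpha$, possibly zero, at $T_0\in I$. If $f$ is analytic with $|f|\le1$ on the disc $|T-T_0|\le2|I|$, then $|\tilde\alpha(f)-\alpha(f)|\le2^{-b^2}\|\tilde\alpha\|_1$.*

*Proof.* By Markov's inequality, $|p|\ge\|p\|_I/2$ on a subinterval of length $|I|/(4b^4)$. This subinterval contains at least $b^6/8$ of the points, so $\sum p(T_k)^2\ge b^6\|p\|_I^2/32$. The representation of least Euclidean norm then satisfies part 1.

For part 2, subtract from $f$ its Taylor polynomial of degree $b^2$. The remainder is annihilated by $\alpha$, and by Cauchy's estimates it is at most $2^{-b^2}$ on $I$. ∎

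We call the charges in part 1 the *discretization* of $\alpha$. Below, the magnitudes and the number of all charges are at most $\Theta^{O(1)}=2^{O(b\log^2b)}$. Consider charges on $I$ interacting with charges at distance at least $10|I|\ge10$. By part 2, applied in one or both variables, replacing discretizations by their multipoles changes the coupling by at most $2^{-b^2}\Theta^{O(1)}$. We call such terms *negligible*. Their total is less than $\Theta^{-10}$.

The next lemma prescribes the couplings of a multipole to $K$ neighbors, together with its field at one further point.

**Lemma 2** *Let $m\in\{M,5M\}$, and let $\sigma$ be an integer with $1\le|\sigma|\le H^3$. Let $J_1,\dots,J_K,J_*$ have modulus at most $H^b$, with $J_*=0$ unless $|\sigma|=1$. Put $J_k=0$ for all other integers $k$. There are multipoles $\mu,\nu$ at 0, of orders at most $m+8K$ and with coefficients bounded by $\Xi$, such that:*

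1. *$|F_\mu(t)|,|F_\nu(t)|\le\Xi|t|^{-m}$ for $|t|\ge1$.*
2. *$F_\mu(\sigma)=0$ and $F_\nu(\sigma)=J_*$.*
3. *If $\mu'$ is the first member of any such pair with the same $m$, translated to an integer $k\ne0$, then $|\mu'(F_\nu)-J_k|\le Z4^{-m}$.*

*Moreover, $\mu$ depends only on $m$ and $\sigma$, and $\nu$ is linear in the $J$'s.*

*Proof.* The $k$th Taylor coefficient at 0 has field $-\binom{k+2}2t^{-k-3}$. Take

$$\mu(f)=\frac1{m!}\Big(f^{(m)}(0)-\frac{\sigma}{m+3}f^{(m+1)}(0)\Big),\qquad F_\mu(t)=-\binom{m+2}2\frac{1-\sigma/t}{t^{m+3}} .$$

Put $d=8K$. To a polynomial $p=\sum_{i\le d}p_it^i$ associate

$$F(t)=(-1)^m\sum_{i=0}^dp_i\binom{2m+d-i-1}{m}^{-1}t^{\,i-m-d},\qquad G(t)=\frac{F^{(m)}(t)}{m!}=\frac{p(t)}{t^{2m+d}} .$$

Then $F$ is the field of a multipole $\nu$ of order at most $m+d$, with coefficients bounded by $\max|p_i|$.

Let $p^\circ$ be the Hermite interpolant, of degree less than $d$, that gives $G(k)=J_k$ and $G'(k)=0$ for $0<|k|\le2K$. Its data vanish unless $1\le k\le K$, so they are bounded by $ZK^{2m}$. The Hermite basis polynomials for these nodes have coefficients bounded by $K^{O(K)}$. Hence the coefficients of $p^\circ$ are at most $ZK^{2m}$.

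Let $\chi(t)=\prod_{0<|k|\le2K}(t-k)$. Every $p=p^\circ+\lambda\chi^2$ meets the same interpolation conditions, and we choose $\lambda$ to make $\Lambda(p):=F(\sigma)$ equal to $J_*$. Observe that

$$\frac{\Lambda(t^i)}{\Lambda(1)}=\sigma^i\prod_{j=1}^i\frac{2m+d-j}{m+d-j}=\mathbb E\,(\sigma/U)^i,\qquad U\sim\mathrm{Beta}(m+d,m).$$

These ratios have modulus at most $(2H^3)^d$ and a common denominator at most $(m+d)^d$. Both bounds are of the form $Z$. Since $\chi$ has integer coefficients, the positive number $\Lambda(\chi^2)/\Lambda(1)=\mathbb E\,\chi(\sigma/U)^2$ is at least $1/Z$. If $J_*\ne0$, then $|\sigma|=1$ and $1/|\Lambda(1)|\le2^{2m+d}$. Thus $\lambda$, and with it every $p_i$, is bounded by $ZK^{2m}$. This proves parts 1 and 2.

For part 3, we have $\mu'(F)=G(k)-\sigma'G'(k)/(m+3)$. This equals $J_k$ for $0<|k|\le2K$. For $|k|>2K$ its modulus is at most $ZK^{2m}|k|^{-2m}\le Z4^{-m}$. ∎

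### 3.3. Encoding a Formula

Consider $N$ unknowns $\xi_i\in\{0,1\}$ and at most $N$ equations, each stating that a sum of at most three unknowns equals 1. Under ETH, solvability cannot be decided in time $2^{o(N)}$. This follows from sparsification [14] and the linear-size reduction of 3-SAT to one-in-three satisfiability [21].

By padding, assume $N=b^3$. Split the equations into $b^2$ groups of at most $b$, and add those in each group with weights $1,4,\dots,4^{b-1}$. There are no carries in base 4, so we obtain an equivalent system

$$\sum_{i=1}^NA_{jki}\,\xi_i=D_{jk},\qquad1\le j\le b,\quad0\le k<b,\tag{10}$$

with non-negative integer coefficients and $\sum_iA_{jki}<4^b$. For each $j$, the $b$ running sums in (10) will be carried along the line at their own scale.

*Positions.* Put

$$B=2b,\quad P=2b^{10},\quad R=P^2,\quad\ell_j=H^{4j},\quad L_j=H\ell_j\qquad(1\le j\le b).$$

Level $j$ has a *register* centered at $cL_j$ for every odd $c$ with $0<cL_j<10b(N+1)L_b$. A register consists of *blocks* $v=0,\dots,BP-1$. Block $v$ has one spin at each of the points

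$$cL_j+(v-BP/2)R\ell_j+k\ell_j,\qquad0\le k<P .$$

A register has width $O(b^{31}\ell_j)=o(L_j)$. All points of higher levels are multiples of $H^3L_j$. Every register of level $j$ is therefore at least $L_j/2$ away from all other registers of level $j$ or higher. The number of spins and all coordinates are bounded by some $Z_0=H^{O(b)}$.

A configuration is *consistent* if every block is aligned and, within each register, the spin of block $v$ depends only on $v\bmod B$. A register then holds $B$ spins $s_0,\dots,s_{B-1}$. They represent the integer $a=\sum2^i(1+s_i)/2\in[0,4^b)$. We also write $\tilde a=\sum2^is_i$.

*Equations.* On each level, one register is the *flag* of $\xi_i$. On level $b$ it is the register with $c=10bi+1$. On level $j<b$, its center is $L_j$ to the right of the leftmost point of the flag of $\xi_i$ on level $j+1$.

Every flag of $\xi_i$ is centered within $L_b$ of the top one. Hence, on each level, more than $b$ other registers precede the first flag, separate consecutive flags, and follow the last. List the contents of the non-flag registers of level $j$ from left to right as $a_0,a_1,\dots$. We impose the following equations.

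1. Each flag on level $b$ equals its own lowest bit.
2. Each other flag equals the lowest bit of the corresponding flag one level up.
3. If the flag of $\xi_i$, with content $a$, lies between $a_r$ and $a_{r+b}$, then $a_{r+b}=a_r+A_{j,r\bmod b,i}\,a$. If no flag does, then $a_{r+b}=a_r$.
4. The first $b$ of the $a_r$ are zero, and the last $b$ satisfy $a_r=D_{j,r\bmod b}$.

Each flag is added exactly once to each of the $b$ running sums on its level. Let $\Pi$ be the sum of the squared discrepancies of all these equations. Then $\min\Pi=0$ if (10) is solvable, and $\min\Pi\ge1$ otherwise.

Apart from constant and linear terms, $\Pi$ has the form

$$\sum_{\text{registers}}\ \sum_{i<i'}Y_{ii'}s_is_{i'}\ +\sum_{\text{levels}}\ \sum_{0<c'-c\le K}J_{cc'}\,\tilde a_c\tilde a_{c'}\ -\ \frac12\sum_{\text{flags below level }b}\tilde a\,s_0^{\uparrow}.\tag{11}$$

Here $s_0^\uparrow$ is the spin $s_0$ of the flag one level up. All coefficients, including the linear ones, are bounded by $2^{O(b)}\le H^b$.

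*Charges.* To *place* a pair from Lemma 2 at $T_0$ with unit $L$, apply it in the variable $(T-T_0)/L$ and multiply $\nu$ by $L^3$. The lemma then holds with distances measured in units of $L$.

Put $\zeta=\Theta^{-2}$. The charges are the sum of three layers. The first aligns the blocks, the second makes the registers consistent, and the third couples different registers.

**Layer 1.** The alternating sum over the $b^{10}$ even points of a block has norm at most $2b^2$ on $\mathcal P$, because it is bounded by the total variation. The same holds for the odd points. Subtracting the discretizations of these two functionals gives weights $w_k=1+O(1/b)$ such that both families of charges

$$\mu_k=\Omega(-1)^{k/2}w_k\quad(k\text{ even}),\qquad\nu_k=-\Omega(-1)^{(k-1)/2}w_k\quad(k\text{ odd})$$

annihilate $\mathcal P$. The other charges of this layer are zero. The constant $\Omega$ is fixed below.

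**Layer 2.** Each register has parameters $X_{ii'}\in[-1,1]$, $0\le i<i'<B$, which are fixed in Section 3.4. For block $v$, use Lemma 2 with $m=5M$, $\sigma=1$ and $J_*=0$. Take $J_B=-1$, take $J_k=X_{v,v+k}$ when $v<v+k<B$, and let the other $J_k$ vanish. Place the pair at the leftmost point of the block with unit $R\ell_j$, and discretize it on the block. The block is at least $1/(2P)$ units long, so these charges are bounded by $\Xi$.

**Layer 3.** For the register at $cL_j$, use Lemma 2 with $m=M$ and $J_k=J_{c,c+k}$. Choose $\sigma$ so that $c+\sigma$ is the multiple of $H^3$ nearest to $c$.

For a flag below level $b$ we have $\sigma=-1$, and we take $J_*=-\zeta/(2\mu^\uparrow)$. Here $\mu^\uparrow$ is the total $\mu$-charge at the leftmost point of the flag one level up. For all other registers take $J_*=0$.

Place the pair at $cL_j$ with unit $L_j$. For each $0\le i<B$, discretize it on the leftmost points of the blocks $v\equiv i\pmod B$, and multiply both charges by $\zeta2^i$. These points span at least $1/H$ units, so the charges are bounded by $\zeta\,\Xi H^{M+8K}$, which is of the form $\Xi/\Theta$.

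Let $\Xi_0=b^{O(M)}$ bound the charges of Layers 2 and 3 for all $|X_{ii'}|\le1$ and $|J_*|\le1$. Set $\Omega=Z_0^6\,\Xi_0$. Then all charges are bounded by a $\Xi$. Also $\mu^\uparrow=(1+o(1))\Omega$, so indeed $|J_*|\le1$. The definition is not circular, because no $\mu$-charge depends on any $J$ or $X$.

Finally, the biases are $\zeta^2$ times the linear coefficients of $\Pi$. The bias for $s_i$ is placed on one spin of block $i$ of its register.

### 3.4. Ground States

**Proposition 2** *For a suitable choice of the $X_{ii'}$, this system of order 3 satisfies*

$$\min E=E_0+\zeta^2\big(\min\Pi+o(1)\big).$$

*The system and the constant $E_0$ can be computed in time $\Theta^{O(1)}$.*

*Proof. Step 1: at a minimum, all blocks are aligned.* In Layer 1, points $k,k'$ of a level-$j$ block with $r=|k-k'|$ have coupling

$$-\Omega^2w_kw_{k'}\,\ell_j^{-3}\,r^{-3}\sin(\pi r/2).$$

Suppose the block has $W\ge1$ sign changes. At most $rW$ pairs at distance $r$ disagree. The internal Layer 1 energy therefore exceeds its aligned value by at least

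$$2\Omega^2\ell_j^{-3}\,W\Big(1-\sum_{r=3,5,\dots}r^{-2}-o(1)\Big)\ge\Omega^2\ell_j^{-3}.$$

Assign the Layer 1 interaction of each pair of blocks to the block of lower level, breaking ties arbitrarily. For a block of level $j$, the points of its assigned partners are distinct multiples of $\ell_j$ at distance at least $R\ell_j/2$. The assigned terms thus total $O(\Omega^2\ell_j^{-3}P/R^2)$ in modulus. If the block is aligned they are negligible, whatever the other spins are, because its charges annihilate $\mathcal P$.

The biases and all terms involving Layers 2 or 3 total $O(Z_0^2\Omega\,\Xi_0)=O(\Omega^2Z_0^{-4})$. Since $\ell_j\le Z_0$, a configuration with a misaligned block has higher energy than the configuration with all spins $+1$.

*Step 2: the choice of $X$, and consistency.* Assume all blocks are aligned, with spins $s_v$. Consider two blocks $v<v'$ of one register.

- Terms involving Layer 1 of either block are negligible.
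- Terms involving Layer 3 are at most $\Xi/\Theta$.
- By (9) and Lemma 2(3), Layer 2 gives the prescribed coupling, namely $-1$, $X_{vv'}$ or $0$, up to $Z4^{-5M}$.

By (8), the total coupling is the prescribed one plus an error $e_{vv'}$ with $|e_{vv'}|\le2^{-M}$. This error is an affine function of the register's own parameters $X$, and does not depend on those of other registers.

We choose $X$ to solve

$$X_{ii'}=\zeta^2Y_{ii'}-\sum e_{vv'}(X),\tag{12}$$

where the sum is over the $P^2$ pairs of blocks with residues $\{i,i'\}$ modulo $B$. The right side is affine and maps the cube $|X_{ii'}|\le1$ into the cube $|X_{ii'}|\le2P^22^{-M}$. It is therefore a contraction, and (12) has a unique solution, which lies in the smaller cube.

Next consider a block of level $j$ and a block of another register of level at least $j$. Layer 1 of the first block contributes negligibly to their coupling. The distance is at least $H/(2R)$ in the units of its Layer 2. By Lemma 2(1), that layer contributes at most $\Xi\,(2R/H)^{5M}$, which is of the form

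$$\Xi\,\Theta^{-5}.\tag{13}$$

Its Layer 3 contributes at most $\Xi/\Theta$.

Summing over all pairs of blocks and including the biases, we find

$$E=\text{const}-\sum_{\text{registers}}\sum_vs_vs_{v+B}+O(Z2^{-M})$$

on aligned configurations. The error is $o(1)$ by (8), so every minimizer is consistent.

*Step 3: the energy of a consistent configuration.* By (12), the couplings within registers give a constant plus exactly $\zeta^2$ times the first sum in (11).

Seen from another register of the same or a higher level, Layer 3 of a register acts as $\zeta\tilde a$ times its pair of multipoles, up to negligible terms. Its other two layers contribute at most (13). For two registers $c<c'$ of one level, Lemma 2(3) thus gives the interaction

$$\zeta^2J_{cc'}\,\tilde a_c\tilde a_{c'}+O(\zeta^2Z4^{-M}+\Xi\,\Theta^{-5}),$$

where $J_{cc'}=0$ for $c'-c>K$.

It remains to consider Layer 3 of a level-$j$ register against the points of higher levels. These points are multiples of $H^3L_j$. By Lemma 2(2), the nearest multiple contributes negligibly unless the register is a flag. In that case it contributes, up to a negligible term,

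$$\zeta\tilde a\,J_*\,\mu^\uparrow s_0^\uparrow=-\tfrac12\zeta^2\tilde a\,s_0^\uparrow .$$

Every other multiple is at least $H^3/2$ units away. By Lemma 2(1), it contributes at most $\zeta\,\Xi H^{-3M}=\Xi\,\Theta^{-5}$.

We have accounted for every term of (11), and the biases supply the linear terms. Uniformly over consistent configurations,

$$E=\text{const}+\zeta^2\big(\Pi+O(Z4^{-M}+\Xi/\Theta)\big),$$

and the error in parentheses is $o(1)$ by (8). We may take $E_0$ to be the value of $E-\zeta^2\Pi$ when all spins are $+1$. All charges are obtained by rational interpolation and linear algebra, in time $\Theta^{O(1)}$. ∎

### 3.5. Near-Optimality of the Trellis Algorithm

**Theorem 2** *Assume ETH, and fix a cutoff $\omega\in(0,\pi)$ that is a rational multiple of $\pi$. No deterministic algorithm solves Problem (1) in time*

$$2^{\,o(\log^3n/(\log\log n)^6)}.$$

*Proof.* The system of Proposition 2 has size $S=\Theta^5$, and $1/S=o(\zeta^2)$. By Proposition 1, we can therefore decide (10) with $n^{O(1)}$ calls to the algorithm and $n^{O(1)}$ further time, where $\log n\asymp\log\Theta\asymp b\log^2b$. For this $n$,

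$$\frac{\log^3n}{(\log\log n)^6}\asymp b^3=N .$$

An algorithm with the stated running time would decide (10) in time $2^{o(N)}$, contradicting ETH. ∎

**Corollary 1** *Both running-time bounds, the lower one under ETH, also hold for the FIR filter $\mathbf h'$ obtained by truncating $\mathbf h$ to $|k|\le n^8$.*

*Proof.* On $[-5,5]^n$ we have $\|(\mathbf h-\mathbf h')*\mathbf x\|\le\|\mathbf h-\mathbf h'\|\,\|\mathbf x\|_1=O(n^{-3})$. The squared residual changes by $o(n^{-2})$, which both proofs tolerate. ∎

Under ETH, the polynomial-time optimality guarantee of [1] therefore cannot be extended to all noise levels by any deterministic algorithm, even for the single ideal filter with cutoff $0.5\pi$. The lower bound also applies to exact solvers, since an exact solution solves (1). The difficulty does not come from closely spaced spikes: the minimizers in Proposition 1 have their non-zero components at least $n^{1/4}$ apart.

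These are worst-case asymptotic statements with large constants. They do not exclude fast methods for typical data, or methods that relax the residual or the sparsity by a constant factor. Whether the factor $(\log\log n)^6$ can be removed remains open.

## 4. REFERENCES

[1] G. Harikumar, C. Couvreur, and Y. Bresler, "Fast optimal and suboptimal algorithms for sparse solutions to linear inverse problems," *Proc. ICASSP*, 1998.

[2] B. K. Natarajan, "Sparse approximate solutions to linear systems," *SIAM J. Comput.*, vol. 24, pp. 227–234, 1995.

[3] C. Couvreur and Y. Bresler, "On the optimality of the backward greedy algorithm for the subset selection problem," *SIAM J. Matrix Anal. Appl.*, vol. 21, pp. 797–808, 2000.

[4] S. Ament and C. Gomes, "On the optimality of backward regression: sparse recovery and subset selection," arXiv:2106.03235, 2021.

[5] D. Slepian, "Prolate spheroidal wave functions, Fourier analysis, and uncertainty V: the discrete case," *Bell Syst. Tech. J.*, vol. 57, 1978.

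[6] D. Foster, H. Karloff, and J. Thaler, "Variable selection is hard," *Proc. COLT*, 2015.

[7] A. Gupte and V. Vaikuntanathan, "The fine-grained hardness of sparse linear regression," preprint, 2021.

[8] D. L. Donoho, "Superresolution via sparsity constraints," *SIAM J. Math. Anal.*, vol. 23, pp. 1309–1331, 1992.

[9] L. Demanet and N. Nguyen, "The recoverability limit for superresolution via sparsity," arXiv:1502.01385, 2015.

[10] A. Moitra, "Super-resolution, extremal functions and the condition number of Vandermonde matrices," *Proc. STOC*, 2015.

[11] E. Candès and C. Fernandez-Granda, "Super-resolution from noisy data," arXiv:1211.0290, 2012.

[12] X. Chen, D. Kane, E. Price, and Z. Song, "Fourier-sparse interpolation without a frequency gap," *Proc. FOCS*, 2016.

[13] A. Das and D. Kempe, "Algorithms for subset selection in linear regression," *Proc. STOC*, 2008.

[14] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, vol. 63, 2001.

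[15] G. D. Forney, "Maximum-likelihood sequence estimation of digital sequences in the presence of intersymbol interference," *IEEE Trans. Inform. Theory*, vol. 18, 1972.

[16] G. Beylkin and L. Monzón, "Approximation by exponential sums revisited," *Appl. Comput. Harmon. Anal.*, vol. 28, 2010.

[17] L. Greengard and V. Rokhlin, "A fast algorithm for particle simulations," *J. Comput. Phys.*, vol. 73, 1987.

[18] V. Choi, "Minor-embedding in adiabatic quantum computation: I. The parameter setting problem," *Quantum Inf. Process.*, vol. 7, 2008.

[19] S. Kisfaludi-Bak, "Hyperbolic intersection graphs and (quasi)-polynomial time," *Proc. SODA*, 2020.

[20] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995.

[21] T. J. Schaefer, "The complexity of satisfiability problems," *Proc. STOC*, 1978.
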